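# Kernel Density Vector Quantization as the Critical Point of the $k$-Medoids QUBO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quadratic Unconstrained Binary Optimization (QUBO) formulation of $k$-medoids selects $k$ prototypes among $n$ data points, with a weight $\gamma$ that trades centrality against diversity. At $\gamma=2k/n$ it coincides with Vector Quantization (VQ) based on Kernel Density Estimation (KDE). We ask whether this value is visible in the spectrum of the QUBO. For the Gaussian kernel and random data in any fixed dimension, we prove that it is an isolated critical point. If $\gamma$ differs from $2k/n$ by any fixed factor, the spectral gap is at least inverse polynomial and the exact ground state can be computed in quasi-polynomial time. However, the prototypes then avoid a region holding a constant fraction of the data. At $\gamma=2k/n$ and $k\ge n^{\Omega(1)}$, the prototypes cover the data, but the gap is at most $\exp(-k^{\Omega(1)})$. A quasi-polynomial exact solver at this weight, classical or quantum, would also solve worst-case lattice problems.

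## I. Introduction

Hard VQ summarizes a dataset $\{x^1,\dots,x^n\}$ by $k$ of its own points. To carry out this selection on Ising machines and quantum annealers, Bauckhage et al. [2] proposed the QUBO

$$
\min_{z\in\{0,1\}^n}\ -z^\top Dz+\gamma\,(D\mathbf 1)^\top z+\lambda\,(\mathbf 1^\top z-k)^2, \tag{1}
$$

where $D$ is a distance matrix. Gerlach, Mücke and Bauckhage [1] considered $D=\mathbf 1\mathbf 1^\top-K$ for a normalized kernel matrix $K$. They showed that the choice

$$\gamma_*:=2k/n$$

turns (1) into KDE-based VQ [3], which minimizes the Maximum Mean Discrepancy (MMD) between prototypes and data. They also remarked that $\gamma$ influences the spectral gap of the problem Hamiltonian, and suggested tuning it to the hardware.

This raises a question. Is KDE-based VQ a typical member of the family (1), or does the optimization problem change character at $\gamma_*$?

In this paper, we answer the question for the Gaussian kernel and random data of fixed dimension. Write $\gamma=t\gamma_*$ with fixed $t>0$, and let $n^a\le k\le n/3$ for some $a>0$. With high probability, the following holds.

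| | $t\neq1$ | $t=1$ |
|---|---|---|
| Spectral gap | at least $n^{-O(1)}$ | at most $\exp(-k^{\Omega(1)})$ |
| Exact ground state | quasi-polynomial time | as hard as lattice problems (uniform data) |
| $k$-medoids cost of the ground state | $\Omega(n)$ | $o(n)$ |

We make three contributions:

- We prove an inverse-polynomial gap on both sides of $\gamma_*$ and derive an exact algorithm. This is our main result, and it holds for all $1\le k\le n/3$.
- We show that away from $\gamma_*$ the prototypes leave a cube of constant size empty. The unselected data in this cube drive our proof of the gap bound.
- We show that all of these conclusions fail at $\gamma_*$, the algorithmic one under a standard lattice assumption.

Sec. II reviews related work, and Sec. III fixes the model and tools. Sec. IV contains the results and their proofs. We discuss them in Sec. V and conclude in Sec. VI.

## II. Related Work

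The choice of the weights in (1) is studied in [5]. Up to scaling, the kernel form of the objective also appears as the $\alpha$-MMD of [6]. In [4], the gaps of QUBOs for 2-means clustering and support vector machines are measured experimentally. Kernel subset selection is NP-hard in the worst case [7], [8]. We know of no earlier rigorous result on how the gap of (1) depends on $\gamma$.

The closest phase diagram is that of constrained number partitioning [9], which corresponds to a linear kernel on the line with $\gamma=1$. There, sorting solves the problem when the bias $|1-2k/n|$ exceeds $\sqrt2-1$, while the relaxed problem can be balanced exactly on the whole interval of smaller biases. For the Gaussian kernel, the analogue of this interval shrinks to one point. Average-case hardness of number partitioning was derived from lattice problems in [10]. Our Corollary 1 adapts that idea, using a digit encoding in the style of [15].

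Lower bounds on the gap between the best and the second-best solution are known as isolation lemmas [11], [12]. The authors of [12] combine them with rounding to obtain exact algorithms, as we do. These lemmas require an independent random cost for each variable. In (1), moving one data point changes every linear coefficient and a whole row of the quadratic part, and Theorem 2 shows that isolation can actually fail. We therefore need a different argument.

Three further ideas are borrowed. That analyticity restricts the support of an optimal measure is classical, see e.g. [13]. The integration by parts in Prop. 3 is the basic device of Malliavin calculus. The Fourier argument in Prop. 5 follows the approach to discrepancy in [14].

## III. Background

Let $\Omega=[0,1]^d$ and $K(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$. The data points are independent with a common density $p$ on $\Omega$, where $1/B\le p\le B$. We always assume that $1\le k\le n/3$ and that $n$ is sufficiently large.

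Constants $c,C>0$ may change from line to line. They depend only on $d,\sigma,B$ and the parameters $\eta,a$ below. We write $\|f\|_Q=\sup_Q|f|$, and $n^{-\omega(1)}$ for quantities smaller than every fixed power of $1/n$.

### A. Energy, Potential and Gap

A *state* is a vector $z\in\{0,1\}^n$ with $\mathbf 1^\top z=k$. We take $\lambda\ge(2+\gamma)n^2$, so that all other binary vectors have larger objective values than all states. Put $\tau=\gamma/2$. On states, (1) agrees up to a term independent of $z$ with the *energy*

$$
E(z)=\sum_{i,j}(z_i-\tau)(z_j-\tau)K(x^i,x^j).
$$

Let $E_0$ be its minimum. The *spectral gap* $\Gamma$ is the difference between the two smallest distinct values of $E$. If $\lambda$ is polynomial in $n$, normalizing the QUBO matrix changes $\Gamma$ only by a polynomial factor.

The *potential* and the *$k$-medoids cost* of a state are

$$
U_z(x)=\sum_j(z_j-\tau)K(x,x^j),\qquad 
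\operatorname{cost}(z)=\sum_j\min_{i:\,z_i=1}\bigl(1-K(x^j,x^i)\bigr).
$$

Fix $\eta\in(0,1)$. We call $\gamma$ *detuned* if

$$
|\gamma-\gamma_*|\ge\eta\,(\gamma+\gamma_*)\qquad\text{and}\qquad n^{-2}\le\gamma\le n .
$$

This covers $\gamma=t\gamma_*$ for every fixed positive $t\ne1$, with $\eta=|t-1|/(t+1)$.

### B. Polynomials

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ in each variable. Let $T_\alpha$, $\alpha\in\mathbb N_0^d$, be the tensor Chebyshev polynomials rescaled to $\Omega$, so that $\|T_\alpha\|_\Omega=1$. Define the feature map

$$F=(T_\alpha)_{\alpha\in\{0,\dots,m\}^d\setminus\{0\}}:\ \Omega\to\mathbb R^r,\qquad r=(m+1)^d-1 .$$

The *cells* of a cube $Q\subset\Omega$ of side $s$ are its $(4dm^2)^d$ congruent subcubes. The following facts are classical one-variable inequalities [16], [17], applied in each coordinate. Here $P\in\mathcal P_m$.

**(P1)** Markov's inequality gives $\|\partial_lP\|_Q\le2m^2s^{-1}\|P\|_Q$. Hence $P$ varies by at most $\|P\|_Q/2$ on each cell of $Q$.

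**(P2)** Chebyshev's growth bound gives $\|P\|_\Omega\le(4/s)^{dm}\|P\|_Q$. By (P1), if $Y$ contains a point of every cell of $Q$, then $\|P\|_\Omega\le2(4/s)^{dm}\max_Y|P|$.

**(P3)** The Chebyshev coefficients of $P$ are at most $2^d\|P\|_\Omega$ in absolute value. Applied to $\xi^\top(F-F(0))$, this gives $\|\xi\|_\infty\le d\,2^d\max_l\|\partial_l(\xi^\top F)\|_\Omega$.

**(P4)** Since $K$ is entire, $K(x,y)=\sum_{\alpha,\beta}c_{\alpha\beta}T_\alpha(x)T_\beta(y)$ with $|c_{\alpha\beta}|\le C_Re^{-R(|\alpha|+|\beta|)}$ for every $R>0$.

## IV. Relationship between Weight and Spectral Gap

### A. Away from the KDE Weight

In this subsection $\gamma$ is detuned. The weights $z_j-\tau$ then have a substantial nonzero sum, which prevents the potential from being flat.

Let $\mathcal U$ be the set of functions $u=\int K(\cdot,y)\,d\nu(y)$, where $\nu$ is a signed measure on $\Omega$ with total variation at most $1$ and $|\nu(\Omega)|\ge\eta$. With $M=k+\tau n$, we have $k\le M\le n^2$ and

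$$U_z/M\in\mathcal U\qquad\text{for every dataset and every state } z. \tag{2}$$

**Proposition 1.** *There are $C_0,\theta>0$ such that for all $u\in\mathcal U$, $v\in\mathbb R$ and $\delta>0$, the subsets $\{|u-v|\le\delta\}$ and $\{|\partial_1u|\le\delta\}$ of $\Omega$ have volume at most $C_0\delta^\theta$.*

*Proof.* The admissible measures form a weak-* compact set, so $\mathcal U$ is compact in $C^1(\Omega)$. Suppose that $\partial_1u=0$ on $\Omega$. By analyticity, this holds on all of $\mathbb R^d$. Since $u$ vanishes at infinity, $u=0$, which contradicts

$$\int_{\mathbb R^d}u=(2\pi\sigma^2)^{d/2}\nu(\Omega)\ne0 .$$

By compactness, $\|\partial_1u\|_\Omega$ and the oscillation of $u$ on $\Omega$ are bounded below uniformly on $\mathcal U$.

We may assume that $\delta$ is small and $|v|\le2$. Let $g$ be $u-v$ or $\partial_1u$, and choose $x_0\in\Omega$ with $|g(x_0)|\ge c$. For a unit vector $e$, the entire function $G(\zeta)=g(x_0+\zeta e)$ is bounded by $C$ on $|\zeta|\le4\sqrt d$. By Jensen's formula, it has at most $N_0=O(1)$ zeros $\zeta_j$ in $|\zeta|\le2\sqrt d$.

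The function $H=G/\prod_j(\zeta-\zeta_j)$ has no zeros in this smaller disc. It satisfies $|H(0)|\ge c$, and $|H|\le C$ by the maximum principle. Harnack's inequality for $\log(C/|H|)$ gives $|H|\ge c$ on $|\zeta|\le\sqrt d$. There, $|G(\zeta)|\le\delta$ forces $\zeta$ to lie within $C\delta^{1/N_0}$ of some $\zeta_j$. Integrating in polar coordinates around $x_0$ proves the claim. ∎

The first consequence is that low-energy states leave part of the data unrepresented.

**Proposition 2.** *There is a constant $s$ with $1/s\in\mathbb N$ such that the following holds with probability $1-n^{-\omega(1)}$. Divide $\Omega$ into grid cubes of side $s$. For any two states $z,z'$ of energy at most $E_0+1$, some grid cube contains no point selected by $z$ or by $z'$.*

*Proof.* Choose $\kappa>0$ with $C_0(2\kappa)^\theta\le1/(16B)$. Choose $s$ so small that $s^{-d}>6/\kappa$ and that every $u\in\mathcal U$ varies by at most $\kappa/2$ on each grid cube. If $k\le3/\kappa$, there are more than $2k$ cubes and we are done. So let $k>3/\kappa$.

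By Hoeffding's inequality, we may assume that each grid cube contains at most $2Bns^d$ data points. A cube that meets $\{|u-v|\le\kappa\}$ is contained in $\{|u-v|\le2\kappa\}$. Hence Prop. 1 gives

$$\#\{j:|u(x^j)-v|\le\kappa\}\le n/8\qquad\text{for all }u\in\mathcal U,\ v\in\mathbb R. \tag{3}$$

Put $u=U_z/M$ and $v=\min\{u(x^j):z_j=0\}$. Exchanging a selected point $x^i$ for an unselected point $x^j$ changes the energy by

$$2U_z(x^j)-2U_z(x^i)+2-2K(x^i,x^j),$$

and this change is at least $-1$. Thus every selected point satisfies $u(x^i)\le v+3/(2M)<v+\kappa/2$. Define $u',v'$ in the same way for $z'$.

At least $n/3$ points are selected by neither state, and they satisfy $u\ge v$ and $u'\ge v'$. Since $n/3>2n/8$, (3) shows that one of them satisfies $u>v+\kappa$ and $u'>v'+\kappa$. On its grid cube we have $u>v+\kappa/2$ and $u'>v'+\kappa/2$, so this cube contains no selected point. ∎

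For the rest of this subsection, let $m=\lceil\log n\rceil$. Let $\tilde K$ be the expansion (P4) truncated to $\alpha,\beta\in\{0,\dots,m\}^d$. It is symmetric and differs from $K$ by $n^{-\omega(1)}$ in $C^2(\Omega^2)$. Define $\tilde E$ and $\tilde U_z\in\mathcal P_m$ using $\tilde K$, and let $\tilde z$ be the lexicographically first minimizer of $\tilde E$. For grid cubes, the factor in (P2) is at most $n^C$.

By Prop. 1, an independent random point is unlikely to lie where a given potential is almost stationary. But $\tilde U_{\tilde z}$ depends on all the data through a discrete optimization. We remove this dependence by using the points of the empty cube to mask a small displacement of any other unselected point.

**Proposition 3.** *There is a constant $C_1$ such that the following holds with probability $1-O(n^{-2})$. If $\tilde z$ selects no point of some grid cube, then*

$$|\partial_1\tilde U_{\tilde z}(x^i)|>n^{-C_1}\qquad\text{for all } i \text{ with } \tilde z_i=0 .$$

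*Proof.* Fix an index $i$ and a grid cube $Q$. It suffices to bound the probability of a violation for this pair by $O(n^{-3})$.

*Step 1: Conditioning.* Since $p\ge1/B$, we can generate each point by marking it with probability $1/B$ and drawing marked points uniformly from $\Omega$. Unmarked points are drawn from the residual distribution. With probability $1-n^{-\omega(1)}$, each of the $N=(4dm^2)^d$ cells of $Q$ contains a marked point with index other than $i$. Let $y^1,\dots,y^N$ be the first such points in the respective cells.

Condition on the marks, on the indices of the $y^j$, and on all data points except $x^i,y^1,\dots,y^N$. These remaining points are independent. Each $y^j$ is uniform on its cell, and $x^i$ has density $p$. (We do not condition on the mark of $x^i$.)

*Step 2: Smoothness of $S=\sum_jF(y^j)$.* We claim that the total variation distance satisfies

$$d_{\mathrm{TV}}(S,S+w)\le n^C\|w\|\qquad\text{for all } w\in\mathbb R^r. \tag{4}$$

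Let $J(y)$ be the $r\times dN$ Jacobian of $S$. By (P2) and (P3), for every admissible $y$,

$$\|J^\top\xi\|\ge\max_{j,l}|\partial_l(\xi^\top F)(y^j)|\ge n^{-C}\|\xi\| .$$

By (P1), the entries of $J$ and their derivatives are polynomially bounded in $m$. Therefore the vector field $V=J^\top(JJ^\top)^{-1}w$ and its first derivatives are bounded by $n^C\|w\|$.

Let $g$ be smooth with $|g|\le1$. Since $JV=w$, we have $w^\top\nabla g(S)=V^\top\nabla_y[g(S)]$. Integrate by parts in each of the $dN$ coordinates of $y$, each of which is uniform on an interval of length $s/(4dm^2)$. Including the boundary terms, we obtain

$$|\mathbb E\,w^\top\nabla g(S)|\le n^C\|w\| .$$

Applying this to $g(\cdot+tw)$ and integrating over $t\in[0,1]$ gives (4).

*Step 3: Decoupling.* Let $\mathcal Z$ be the set of states that select neither $x^i$ nor any other point of $Q$. It is fixed by the conditioning, and we may assume that it is nonempty. Every $z\in\mathcal Z$ gives the same weight $-\tau$ to $x^i,y^1,\dots,y^N$. So $\tilde E(z)$ and $\tilde U_z$ depend on these points only through $F(x^i)+S$.

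The truncated potential of the lexicographically first minimizer of $\tilde E$ over $\mathcal Z$ is therefore $\Psi_{F(x^i)+S}$, for a measurable map $w\mapsto\Psi_w\in\mathcal P_m$. If $\tilde z\in\mathcal Z$, this potential is $\tilde U_{\tilde z}$.

Divide $\Omega$ into cubes of side $h$, with set of centers $X_h$, and let $\hat x$ be the center nearest to $x^i$. By (4) and (P1), conditionally on $x^i$, the laws of $F(x^i)+S$ and $F(\hat x)+S$ are within $n^Ch$ in total variation. Hence

$$
\Pr\bigl[|\partial_1\Psi_{F(x^i)+S}(x^i)|\le\delta\bigr]\le n^Ch+\sum_{x'\in X_h}\Pr\bigl[|\partial_1\Psi_{F(x')+S}(x^i)|\le\delta\bigr].
$$

For fixed $x'$, the polynomial $\Psi_{F(x')+S}$ is independent of $x^i$. It is the truncated potential of a state for the dataset in which $x^i$ is replaced by $x'$. By (2), it is within $n^{-\omega(1)}$ in $C^1(\Omega)$ of $Mu$ for some $u\in\mathcal U$.

For $\delta=n^{-C_1}$, Prop. 1 thus bounds the right-hand side by $n^Ch+Ch^{-d}\delta^\theta$. Choosing first $h=n^{-\lceil C\rceil-3}$ and then $C_1$ large makes this $O(n^{-3})$. ∎

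The last ingredient is a general fact. At a random parameter value, all near-minimizers of a smooth family have almost the same derivative, however large the family is.

**Proposition 4.** *Let $(g_z)$ be a finite family of $C^2$ functions on $[0,1]$ with $|g_z'|,|g_z''|\le L$, where $L\ge1$, and put $g=\min_zg_z$. Let $t\in[0,1]$ be random with density at most $B'$, and let $0<\varepsilon<1/4$. With probability at least $1-5B'L\varepsilon^{1/4}$, all $z,z'$ with $g_z(t),g_{z'}(t)\le g(t)+\varepsilon$ satisfy*

$$|g_z'(t)-g_{z'}'(t)|\le3\varepsilon^{1/4}.$$

*Proof.* Put $h=\sqrt\varepsilon$ and $\psi(t)=2g(t)-g(t+h)-g(t-h)+Lh^2$ for $t\in[h,1-h]$. Taylor's formula gives

$$g(t+h)+g(t-h)\le g_z(t)+g_{z'}(t)+h\bigl(g_z'(t)-g_{z'}'(t)\bigr)+Lh^2 .$$

Taking $z=z'$ to be a minimizer shows that $\psi\ge0$. For two near-minimizers, taken in both orders, it shows that $|g_z'(t)-g_{z'}'(t)|\le\psi(t)/h+2h$.

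Since $g$ is $L$-Lipschitz, telescoping gives $\int_h^{1-h}\psi\le3Lh^2$. Thus $t\in[h,1-h]$ and $\psi(t)\le h^{3/2}$, except with probability at most $2B'h+3B'L\sqrt h$. ∎

We can now prove the main result.

**Theorem 1.** *If $\gamma$ is detuned, the following statements hold with probability at least $1-1/n$.*

*(a) The ground state of (1) is unique, and $\Gamma\ge n^{-C}$.*

*(b) A deterministic algorithm finds it in time $\exp(C\log^{d+1}n)$.*

*(c) It selects no point in some cube of side $s$, and its $k$-medoids cost is at least $cn$.*

*Proof.* (a) By the symmetry of $\tilde K$, the derivative of $\tilde E(z)$ with respect to the first coordinate of $x^j$ is

$$2(z_j-\tau)\,\partial_1\tilde U_z(x^j).$$

The first and second derivatives in this coordinate are at most $CM^2\le n^5$ in absolute value. Given all other coordinates, this one has density at most $B^2$.

Let $\varepsilon=n^{-C_2}$ with $C_2\ge32$, and apply Prop. 4 for each $j$. With probability $1-O(n^{-2})$, all these applications succeed, the conclusions of Props. 2 and 3 hold, and every cell of every grid cube contains a data point.

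Suppose that a state $z\ne\tilde z$ has $\tilde E(z)\le\tilde E(\tilde z)+\varepsilon$. Write $P=\partial_1\tilde U_{\tilde z}$ and $R=\partial_1\tilde U_z-P$. Prop. 4 gives

$$
\bigl|(z_j-\tilde z_j)P(x^j)+(z_j-\tau)R(x^j)\bigr|\le2\varepsilon^{1/4}\qquad\text{for all } j. \tag{5}
$$

Both states have energy at most $E_0+1$. By Prop. 2, there is a grid cube $Q$ in which neither selects a point. For $x^j\in Q$, (5) reads $\tau|R(x^j)|\le2\varepsilon^{1/4}$. Since $R\in\mathcal P_m$ and $\tau\ge n^{-2}/2$, (P2) gives

$$\|R\|_\Omega\le n^C\varepsilon^{1/4}.$$

The two states select equally many points, so some index $i$ has $\tilde z_i=0$ and $z_i=1$. For this index, (5) yields $|P(x^i)|\le n^C\varepsilon^{1/4}$, where $C$ does not depend on $C_2$. If $C_2$ is large enough, this contradicts Prop. 3.

Hence $\tilde E(z)>\tilde E(\tilde z)+\varepsilon$ for all $z\ne\tilde z$. Since $|E-\tilde E|\le n^{-\omega(1)}$, the state $\tilde z$ is the unique minimizer of $E$, and $\Gamma\ge\varepsilon/2$.

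(b) The value $\tilde E(z)$ is a quadratic function of $\sum_jz_jF(x^j)$, with Lipschitz constant $n^C$ on the relevant range. Round the entries of each $F(x^j)$ to multiples of $n^{-C_3}$. Choose $C_3$ so large that states with equal rounded sums differ by less than $\varepsilon$ in $\tilde E$. By (a), no other state then has the rounded sum of $\tilde z$.

Process the points in order. For each attainable pair of a cardinality and a rounded partial sum, keep one partial selection. There are $n^{O(r)}$ such pairs, and $r=O(\log^dn)$. The final list contains $\tilde z$, and evaluating $E$ on its states to accuracy $\varepsilon/8$ identifies it.

(c) Prop. 2 provides an empty grid cube. By Hoeffding's inequality, with probability $1-n^{-\omega(1)}$ the concentric cube of side $s/2$ in every grid cube contains at least $cn$ points. In the empty cube, these points are at distance at least $s/4$ from all prototypes. ∎

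For comparison, one prototype in each occupied cube of a grid of side $1/\lfloor k^{1/d}\rfloor$ gives cost $O(nk^{-2/d})$. A detuned ground state therefore misses the $k$-medoids optimum by a factor $\Omega(k^{2/d})$.

### B. At the KDE Weight

Now let $\gamma=\gamma_*$, so that $\tau=k/n$ and the weights $z_j-\tau$ sum to zero. Assume that $k\ge n^a$ for a fixed $a>0$, and set

$$m=\lfloor k^{1/(18d)}\rfloor,\qquad N=m^{5d+6}.$$

We show that the moments $\sum_j(z_j-\tau)F(x^j)$ can be adjusted with very high precision.

Arrange $2N$ data points in pairs. We call them a *switch for $w\in\mathbb R^r$* if there are two ways of choosing one point from each pair, called on and off, whose feature sums satisfy

$$\Bigl\|\sum_{\text{on}}F-\sum_{\text{off}}F-w\Bigr\|_\infty\le e^{-2m}.$$

**Proposition 5.** *For fixed $w$ with $\|w\|_\infty\le1$, any $2N$ prescribed data points form a switch for $w$ with probability at least $1-e^{-m}$.*

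*Proof.* Let $v^j=F(x^{2j})-F(x^{2j-1})$ and $\delta=e^{-2m}$. It suffices to find $b_j\in\{-1,0,1\}$ with $\|\sum_jb_jv^j-w\|_\infty\le\delta$.

The function $\Lambda(y)=\prod_\alpha(1-|y_\alpha|/\delta)_+$ is the characteristic function of the probability density

$$\varphi(\xi)=\prod_\alpha\frac{\delta}{2\pi}\left(\frac{\sin(\delta\xi_\alpha/2)}{\delta\xi_\alpha/2}\right)^2 .$$

Draw the $b_j$ independently from $\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. Then

$$
\mathbb E_b\,\Lambda\Bigl(\sum_jb_jv^j-w\Bigr)=\int\cos(\xi^\top w)\prod_j\cos^2\Bigl(\frac{\xi^\top v^j}{2}\Bigr)\varphi(\xi)\,d\xi, \tag{6}
$$

and we need to show that this is positive.

The integrand is nonnegative for $\|\xi\|_\infty\le1/r$. For $\|\xi\|_\infty\le1/(2rN)$, it is at least $\frac14(\delta/8)^r$. So the region $\|\xi\|_\infty\le1/r$ contributes at least

$$\tfrac14\bigl(\delta/(8rN)\bigr)^r\ge e^{-3mr}.$$

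Now let $\|\xi\|_\infty>1/r$ and $P=\xi^\top F$. By (P3), some $l$ has $G:=\|\partial_lP\|_\Omega\ge c/r$. By (P1), we have $G/2\le|\partial_lP|\le G$ on some cell of $\Omega$. Along each segment crossing this cell in direction $l$, the polynomial $P$ runs monotonically through an interval of length at least $c/(rm^2)$. Its speed varies by a factor of at most $2$.

The mean of $\sin^2(y/2)$ over any interval of length $\rho$ is at least $c\min(1,\rho^2)$. Conditioning on one point of the pair, we obtain

$$\mathbb E\sin^2(\xi^\top v^j/2)\ge c\,m^{-2d}(rm^2)^{-2}\ge c\,m^{-4d-4}.$$

The pairs are independent, so the expected absolute contribution of $\|\xi\|_\infty>1/r$ to (6) is at most $\exp(-cm^{d+2})$. Since $mr=O(m^{d+1})$, this contribution is smaller than $e^{-3mr}$ with probability at least $1-e^{-m}$. ∎

**Proposition 6.** *With probability $1-n^{-\omega(1)}$, for every $w\in\mathbb R^r$ with $\|w\|_\infty\le1$ there is a state $z$ with*

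$$\Bigl\|\sum_j(z_j-\tau)F(x^j)-w\Bigr\|_\infty\le e^{-m}.$$

*Proof.* For each coordinate vector $e_\alpha$, reserve $2r+2$ disjoint blocks of points as switches for $e_\alpha$. Reserve one further block for each of $2^{-1}e_\alpha,\dots,2^{-2m}e_\alpha$. This uses $g=O(m^{7d+6})$ points, and by Prop. 5 all blocks are switches with probability $1-n^{-\omega(1)}$.

Start with all switches off. By turning some of them on, we can add any vector in $[0,2r+2]^r$ to the feature sum, up to an error of $2^{-2m}+ge^{-2m}\le e^{-m}$. The switches always select exactly $g/2$ points.

Let $I$ index the remaining points, and put $\bar F=(1,F)$. Define

$$
\bar w=\Bigl(\tau g-\frac g2,\ \ w-(r+1)\mathbf 1-\sum_{j\notin I}(z^{\mathrm{off}}_j-\tau)F(x^j)\Bigr),
$$

so that $\|\bar w\|_\infty\le2g$. We first look for a fractional solution $y\in[0,1]^I$ of

$$\sum_{j\in I}(y_j-\tau)\bar F(x^j)=\bar w. \tag{7}$$

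The first coordinate of (7) says that $\sum_{j\in I}y_j=k-g/2$.

By (P1) and (P3), every $P=\xi^\top\bar F$ satisfies

$$\int P^2p\ge cm^{-2d}\|P\|_\Omega^2\ge cm^{-3d}\|\xi\|^2 .$$

Let $H=\sum_{j\in I}\bar F(x^j)\bar F(x^j)^\top$. With probability $1-n^{-\omega(1)}$, the entries of $H/|I|$ are within $n^{-1/3}$ of their means. Since $m^{4d}=o(n^{1/3})$, the least eigenvalue of $H$ is then at least $cnm^{-3d}$.

The numbers $y_j=\tau+\bar F(x^j)^\top H^{-1}\bar w$ solve (7), and

$$|y_j-\tau|\le Cm^{11d+6}/n\le k/n=\tau .$$

Hence $y\in[0,1]^I$.

A vertex of the polytope of solutions of (7) in $[0,1]^I$ has at most $r+1$ fractional entries, and their sum is an integer. Round them to $0$ or $1$ while preserving this sum. Each feature sum changes by at most $r+1$. With all switches off, we obtain a state whose moment vector falls short of $w$ by a vector in $[0,2r+2]^r$. The switches supply this difference. ∎

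**Theorem 2.** *Let $\gamma=\gamma_*$ and $n^a\le k\le n/3$. With probability at least $1-1/n$,*

$$E_0\le\exp\bigl(-k^{1/(20d)}\bigr)\qquad\text{and}\qquad\Gamma\le\exp\bigl(-k^{1/(20d)}\bigr).$$

*Moreover, $\operatorname{cost}(z)/n\to0$ in probability for ground states $z$.*

*Proof.* For a state $z$, let $\nu=\sum_j(z_j-\tau)\delta_{x^j}$ and $\mu=\int x_1\,d\nu$. The measure $\nu$ has total mass $0$ and total variation at most $2k$. We claim that

$$
c\,(|\mu|/k)^{2d+4}\le E(z)\le C\Bigl(\Bigl\|\int F\,d\nu\Bigr\|_\infty+ke^{-m}\Bigr)^2 . \tag{8}
$$

The upper bound follows from (P4) with $R=2$.

For the lower bound, note that $E(z)$ is the integral of $|\hat\nu|^2$ against a fixed Gaussian density, where $\hat\nu(\omega)=\int e^{i\omega^\top x}d\nu(x)$. Put $\rho=|\mu|/(2k)\le1$. Taylor's formula gives

$$|\hat\nu(\rho e_1)|\ge\rho|\mu|-k\rho^2=k\rho^2 .$$

Since $\hat\nu$ is $2k\sqrt d$-Lipschitz, $|\hat\nu|\ge k\rho^2/2$ on a ball of radius $c\rho^2$ around $\rho e_1$. This proves (8).

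Prop. 6 with $w=0$ now gives $E_0\le Ck^2e^{-2m}\le e^{-m}$. Next, let $\varepsilon=e^{-m/(2d+5)}$. Apply Prop. 6 to the vector $w$ that equals $\varepsilon$ in the coordinate of $T_{(1,0,\dots,0)}=2x_1-1$ and $0$ elsewhere. The resulting state has $|\mu|\ge\varepsilon/4$. Since $m$ grows like a power of $k$, (8) gives

$$E_0\le e^{-m}<c\,(\varepsilon/k)^{2d+4}\le E(z)\le C\varepsilon^2 .$$

As $E_0\ge0$, it follows that $\Gamma\le C\varepsilon^2\le\exp(-k^{1/(20d)})$.

Finally, $E_0/k^2$ is the squared MMD between the empirical measures of the prototypes and of the data. The Gaussian MMD metrizes weak convergence on $\Omega$ [18], so the prototype measure converges weakly to $p$ in probability. Since $p\ge1/B$, every cube of any fixed grid contains a prototype with probability tending to one. ∎

We close by showing that the algorithm of Theorem 1(b) is unlikely to have a counterpart at $\gamma_*$.

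In the Short Integer Solution problem (SIS), one is given a uniform matrix $A\in\mathbb Z_q^{\ell\times n'}$. The task is to find an integer vector $y\neq0$ with $Ay\equiv0\pmod q$ and $\|y\|\le\beta$. We use the following result [19], [20]. Let $n'$, $\beta$ and a prime $q\ge\beta\ell$ be polynomially bounded in $\ell$. Then approximating the Shortest Independent Vectors Problem (SIVP) within a polynomial factor on every $\ell$-dimensional lattice reduces, in randomized polynomial time, to solving SIS with non-negligible probability. No quasi-polynomial classical or quantum algorithm is known for this lattice problem.

**Corollary 1.** *Let $p$ be uniform and $\gamma=\gamma_*$, and let $k=k(n)\in[n^a,n/3]$ be efficiently computable. Suppose that an algorithm with access to the digits of the data runs in quasi-polynomial time and finds a ground state of (1) with probability at least $1/2$ for all large $n$. Then SIVP can be approximated within a polynomial factor on every lattice in randomized quasi-polynomial time. The same implication holds for quantum algorithms.*

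*Proof.* Given $\ell$, choose $n$ polynomial in $\ell$ with $k^{1/(20d)}\ge\ell^2$, and choose a prime $q\in[n^4,2n^4]$. Let $A=[A_1\,|\,A_2]$ be a SIS instance with $n+\ell$ columns. The square block $A_2$ is invertible with probability $1-o(1)$, and then $A'=A_2^{-1}A_1$ is uniform. Represent its entries in $\{0,\dots,q-1\}$, and set

$$x^j_1=\sum_{i=1}^{\ell}A'_{ij}q^{-i}+q^{-\ell}t_j .$$

Here the $t_j$ and all remaining coordinates of the data are independent and uniform on $[0,1)$. The resulting points are independent and uniform on $\Omega$.

Let $z$ be a ground state and $w=nz-k\mathbf 1$. This is a nonzero integer vector with $\|w\|_1\le n^2$. On the event of Theorem 2, (8) gives

$$\Bigl|\sum_jw_jx^j_1\Bigr|=n|\mu|\le Cn^2e^{-\ell^2/(2d+4)}\le q^{-\ell}.$$

For $1\le i\le\ell$, we have $q^ix^j_1\equiv A'_{ij}+f_{ij}\pmod q$ with $f_{ij}\in[0,1)$. Multiplying by $w_j$ and summing over $j$ shows that $A'w\equiv e\pmod q$ for an integer vector $e$ with $\|e\|_\infty\le n^2+1$. Hence $(w,-e)$ solves SIS for $A$ with $\beta=n^3$. The success probability is at least $1/2-o(1)$. ∎

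## V. Discussion

The identity in [1] places KDE-based VQ inside a one-parameter family. Theorems 1 and 2 show that it is the exceptional member. The deciding quantity is the total weight $k-\gamma n/2$. If it is a fixed fraction of $k+\gamma n/2$ in absolute value, the potential cannot be flat, and the prototypes gather where it is low. If it vanishes, the moments can be balanced with extreme precision, as in number partitioning.

This limits the use of $\gamma$ for adapting (1) to hardware. Any fixed relative change away from $\gamma_*$ opens the gap. The same change makes the quantizer inconsistent, even when one third of the data are selected. At $\gamma_*$, Theorem 2 also bounds the minimum gap of every annealing path that ends in the problem Hamiltonian, since that minimum is at most the final gap [4].

Our results have several limits. They are asymptotic in $n$, and the constants, which we have not optimized, depend on the dimension, the bandwidth and $\eta$. Theorem 1 bounds the gap of the problem Hamiltonian, not the gap along an annealing path. Corollary 1 concerns exact ground states and does not rule out good approximate prototypes. We do not determine the behavior when $\gamma/\gamma_*\to1$. The proofs use that the kernel is entire and decays at infinity, so they do not cover Laplacian or general quantum kernels.

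## VI. Conclusion

For the Gaussian kernel on random data, the weight at which the $k$-medoids QUBO becomes KDE-based VQ is an isolated critical point. Among fixed multiples of $2k/n$, with $n^a\le k\le n/3$, it is the only weight whose ground states cover the data. It is also the only one whose spectral gap closes faster than every inverse polynomial. The width of the window around this point remains open.

## References

[1] T. Gerlach, S. Mücke and C. Bauckhage, "Kernel $k$-medoids as general vector quantization," arXiv:2506.04786, 2025.

[2] C. Bauckhage, N. Piatkowski, R. Sifa, D. Hecker and S. Wrobel, "A QUBO formulation of the $k$-medoids problem," *LWDA*, 2019.

[3] C. Bauckhage, R. Ramamurthy and R. Sifa, "Hopfield networks for vector quantization," *ICANN*, 2020.

[4] T. Gerlach and S. Mücke, "Investigating the relation between problem hardness and QUBO properties," arXiv:2404.02751, 2024.

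[5] T. Sijpesteijn and F. Phillipson, "Quantum approaches for medoid clustering," *I4CS*, 2023.

[6] Q. Shao et al., "Enhancing semi-supervised learning via representative and diverse sample selection," *NeurIPS*, 2024.

[7] S. Joshi, R. V. Kommaraju, J. M. Phillips and S. Venkatasubramanian, "Comparing distributions and shapes using the kernel distance," arXiv:1001.0591, 2010.

[8] N. Kirk, "A Bayesian approach to low-discrepancy subset selection," arXiv:2602.14607, 2026.

[9] C. Borgs, J. T. Chayes, S. Mertens and B. Pittel, "Phase diagram for the constrained integer partitioning problem," arXiv:cond-mat/0302536, 2003.

[10] N. Vafa and V. Vaikuntanathan, "Symmetric perceptrons, number partitioning and lattices," arXiv:2501.16517, 2025.

[11] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica* 7, 1987.

[12] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.* 35, 2006.

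[13] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Information and Control* 18, 1971.

[14] R. Hoberg and T. Rothvoss, "A Fourier-analytic approach for the discrepancy of random set systems," *SODA*, 2019.

[15] R. Impagliazzo and M. Naor, "Efficient cryptographic schemes provably as secure as subset sum," *J. Cryptology* 9, 1996.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[17] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[18] B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf and G. R. G. Lanckriet, "Hilbert space embeddings and metrics on probability measures," *JMLR* 11, 2010.

[19] D. Micciancio and O. Regev, "Worst-case to average-case reductions based on Gaussian measures," *SIAM J. Comput.* 37, 2007.

[20] C. Gentry, C. Peikert and V. Vaikuntanathan, "Trapdoors for hard lattices and new cryptographic constructions," *STOC*, 2008.
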